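# The bias of mixture likelihood estimators of a variance function when the errors are small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandel, Askenazi, Zhang and Marto estimate the variance function of a mass spectrometer from $N$ pairs of measurements by nonparametric mixture likelihood, and prove consistency. We show that consistency cannot be improved to a root-$N$ rate when the errors are small. The errors are normal, with a log-linear variance function and standard deviation of order $\sigma=N^{-\gamma}$, $1/2<\gamma<1$. The means have a positive Lipschitz density on a compact interval. With $n=N\sigma$, the error of the mixture estimator is asymptotically an explicit nonzero multiple of $\sqrt{\log n}/n$, whereas the plug-in estimator is efficient. We also study mixing distributions restricted to a grid, with spacing measured in units of $\pi/\sqrt{2\log n}$ standard deviations. A spacing below 1 leaves the leading bias unchanged, provided it is not asymptotically proportional to the true standard deviation. A spacing between 1 and 2 reduces the error by a power of $N$, and a finite spacing above 2 increases it by a power of $N$.

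## 1. Introduction

The precision of a peptide intensity measured by mass spectrometry depends on the abundance of the peptide. To learn this dependence, a laboratory can label one sample twice and record a pair of intensities for each of several thousand peptides. Every pair has its own unknown mean, so ordinary maximum likelihood fails for the reason found by Neyman and Scott (1948).

Mandel et al. (2013) compare two remedies for data obtained by iTRAQ labeling. The maximum approximate conditional likelihood (MACL) method of Sadler and Smith (1986) substitutes the average of each pair for its mean. The mixture method treats the means as a sample from an unknown distribution and maximizes the likelihood over that distribution as well, following Kiefer and Wolfowitz (1956). Mandel et al. show that the first method is generally inconsistent and the second consistent, and they recommend the second. They compute it on a grid whose points are a quarter of a standard deviation apart.

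Their simulations contain a result that consistency does not explain. When the variance is as small as in their data, the mixture estimator has a bias comparable to its standard deviation, while MACL has almost none.

The purpose of this paper is to determine this bias in an asymptotic model with small errors, and to find how it depends on the grid. The mixture likelihood effectively fits a large number of parameters, and this number increases when the assumed variance is lowered. The likelihood therefore favors a variance that is too small. A suitably coarse grid fixes the number of parameters and removes the leading bias.

Earlier theory mostly keeps the distribution of the data fixed. In that setting, van der Vaart (1996) proves efficiency of maximum likelihood in several semiparametric mixture models, and Wang, Ma and Carroll (2009) correct the bias of plug-in estimators of quadratic variance functions. Ritov (2024) gives examples of inconsistency when both the mean and the variance are random. For normal location mixtures, the complexity of the fit has been bounded through entropy [Ghosal and van der Vaart (2001), Zhang (2009)] and through the number of support points [Polyanskiy and Wu (2020)]. The factor $\sqrt{\log n}$ also appears in the minimax risk for estimating a normal mixture density [Kim (2014)].

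The bias depends on the derivative of the maximized likelihood with respect to the variance, which these bounds do not determine. Work on grids, such as Dicker and Zhao (2016), asks how fine a grid must be to perform like the unrestricted estimator. To our knowledge, the bias formula and the two critical spacings below are new.

Section 2 gives the model and the error of the unrestricted estimator. Section 3 treats grids and returns to the iTRAQ simulations. Section 4 contains some remarks, and the proofs are in the Appendices.

## 2. Estimation of the variance function

### 2.1. The model

Let $\mu_1,\ldots,\mu_N$ be independent with distribution $G_0$. Given these means, the observations are independent, with

$$Y_{i1},Y_{i2}\sim N\big(\mu_i,h(\theta_0,\mu_i)\big),\qquad h(\theta,\mu)=\sigma^2\exp(\theta_1+\theta_2\mu).$$

This is the variance function used for the iTRAQ data, with a factor taken out of the intercept. We assume throughout that:

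1. $\sigma=N^{-\gamma}$ for a fixed $\gamma\in(1/2,1)$.
2. $G_0$ is supported on $[a,b]$, where it has a positive Lipschitz density $g$.
3. All maximizations in $\theta$ are over a compact convex set $\Theta$ having $\theta_0=(\theta_{01},\theta_{02})$ in its interior.

The number of means per standard deviation is of order $n=N\sigma$. By the first assumption, $n\to\infty$ and $n=o(\sqrt N)$.

Write $x(\mu)=(1,\mu)^T$ and $\Sigma=\int xx^T\,dG_0$. The average error of the fitted log variance is

$$D(\theta)=\int\log\frac{h(\theta,\mu)}{h(\theta_0,\mu)}\,dG_0(\mu),$$

which is the first coordinate of $\Sigma(\theta-\theta_0)$.

Let $\phi_s$ be the $N(0,s^2)$ density, with $\phi=\phi_1$, and put

$$U_i=\frac{Y_{i1}+Y_{i2}}2,\qquad V_i=\frac{Y_{i1}-Y_{i2}}2,\qquad \tau_\theta(\mu)=\sqrt{h(\theta,\mu)/2}.$$

Given $\mu_i$, the variables $U_i-\mu_i$ and $V_i$ are independent with density $\phi_{\tau_{\theta_0}(\mu_i)}$.

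### 2.2. The MACL estimator

The MACL estimator $\tilde\theta$ maximizes

$$\ell_0(\theta)=\sum_i\log\phi_{\tau_\theta(U_i)}(V_i).$$

Mandel et al. observe that its bias is small when the variance is small. Under our assumptions, the routine calculation in Appendix A gives

$$\sqrt N(\tilde\theta-\theta_0)\longrightarrow N(0,2\Sigma^{-1})\quad\text{in distribution}.\tag{1}$$

This is the efficient limit even when all the $\mu_i$ are known.

### 2.3. The mixture estimator

For a closed set $S\subset[a,b]$, let $(\hat\theta,\hat G)$ be any maximizer of

$$\ell(\theta,G)=\sum_i\log\int\phi_{\tau_\theta(\mu)}(U_i-\mu)\,\phi_{\tau_\theta(\mu)}(V_i)\,dG(\mu)$$

over $\theta\in\Theta$ and distributions $G$ on $S$. The consistency theorem of Mandel et al. concerns $S=[a,b]$. For $I\subset[a,b]$, define

$$\beta_N(I)=\frac{\sqrt{\log n}}{\sqrt2\,\pi N}\,\Sigma^{-1}\int_I\frac{x(\mu)\,d\mu}{\sqrt{h(\theta_0,\mu)}},
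\qquad
b_N=\frac{\sqrt{\log n}}{\sqrt2\,\pi N}\int_a^b\frac{d\mu}{\sqrt{h(\theta_0,\mu)}}.$$

**Theorem 1.** *Under assumptions 1–3, the estimator with $S=[a,b]$ satisfies*

$$\hat\theta-\theta_0=-\beta_N([a,b])+O_P(1/n),\qquad D(\hat\theta)=-b_N+O_P(1/n).$$

Thus $\sqrt N\,|\hat\theta-\theta_0|$ diverges at the exact order $N^{\gamma-1/2}\sqrt{\log N}$. By (1), this loss is due to the method and not to a lack of information.

The following heuristic explains the constant. Measure distance in units of $\tau_\theta$. A normal mixture can oscillate at frequency $\xi$ with relative amplitude of order $e^{-\xi^2/2}$, while the sampling noise has amplitude of order $n^{-1/2}$. The mixture therefore fits the noise at frequencies up to $\sqrt{\log n}$, using about

$$\frac{\sqrt{\log n}}{\pi}\int_a^b\frac{d\mu}{\tau_\theta(\mu)}\tag{2}$$

parameters. Each adds about $1/2$ to the log likelihood. Multiplying the gradient of this gain by the inverse information $2\Sigma^{-1}/N$ gives $-\beta_N([a,b])$.

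The main difficulty in the proof is that a first-order approximation such as (2) cannot be differentiated. We use a more accurate approximation, which is not explicit, and control its increments by concavity and scaling.

## 3. Choice of the grid

Mandel et al. choose a pilot value $\theta^*$ and a number $d>0$. Their grid starts at $b$, and each point $\mu$ is followed by $\mu-\delta(\mu)$, where

$$\delta(\mu)=d\sqrt{h(\theta^*,\mu)}.$$

Let $S$ consist of the resulting points in $[a,b]$. The choice $\theta_2^*=0$ gives an equally spaced grid. In this section we add an assumption:

4. The sequences $\theta^*=\theta_N^*$ and $d=d_N$ are nonrandom, and both $\theta_N^*$ and $d_N\sqrt{\log n}$ have finite limits.

The relevant measure of spacing is

$$\kappa(\mu)=\lim_{N\to\infty}\frac{\sqrt{2\log n}}{\pi}\,\frac{\delta(\mu)}{\sqrt{h(\theta_0,\mu)}},\qquad \bar\kappa=\max_{[a,b]}\kappa.$$

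### 3.1. Fine grids

Where $\kappa<1$, the grid has more points than are counted in (2), and the restriction does not help.

**Theorem 2.** *Suppose that assumptions 1–4 hold.*

*(i) If $\bar\kappa<2$ and $\lim\theta_2^*\ne\theta_{02}$, then*

$$\hat\theta-\theta_0=-\beta_N(\{\mu:\kappa(\mu)<1\})+o_P\big(\sqrt{\log n}/n\big).$$

*(ii) If $\bar\kappa<1$, then, whatever the limit of the pilot, there is a nonrandom sequence $d_N'=d_N\{1+o(1)\}$ for which the estimator based on $d_N'$ satisfies*

$$D(\hat\theta)\le-b_N\{1+o_P(1)\}.$$

Part (i) allows an arbitrarily small fixed error in the pilot slope. Part (ii) is weaker, but includes consistent pilots.

### 3.2. Coarse grids

Where $\kappa>1$, the number of fitted parameters is the number of grid points, which does not depend on $\theta$. Once $\kappa$ exceeds 2, however, the fitted density has ripples that are larger than the sampling noise. The likelihood then smooths them by inflating the variance.

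**Theorem 3.** *Suppose that assumptions 1–4 hold.*

*(i) If $1<\kappa<2$ on $[a,b]$, then $\hat\theta-\theta_0=O_P(n^{-1-c})$ for some $c>0$.*

*(ii) If $\bar\kappa>2$, then $D(\hat\theta)>0$ with probability tending to one, and*

$$D(\hat\theta)=n^{-4/\bar\kappa^2+o_P(1)}.$$

With a consistent pilot, the choice

$$d=\frac{\kappa\pi}{\sqrt{2\log n}},\qquad 1<\kappa<2,\tag{3}$$

therefore improves on the unrestricted estimator by a power of $N$. The pilot may be $\tilde\theta$ rounded to multiples of $1/\log N$. Indeed, with probability tending to one it takes one of at most four nonrandom values, and Theorem 3 applies to each of them.

### 3.3. The iTRAQ simulations

The condition $\gamma>1/2$ says that the range of the means, measured in standard deviations, is much larger than $\sqrt N$. On the interval $[7.3,13.9]$ that Mandel et al. use for the means, the variance function $e^{5-\mu}$ gives $\int h^{-1/2}d\mu\approx165$, whereas $\sqrt{2000}\approx45$.

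For this function and $N=2000$, their Table 3 reports a slope bias of $-0.019$ for the mixture estimator, with standard deviation $0.022$. The corresponding MACL bias in their Table 2 is $0.000$. For the larger variance $e^{5-\mu/2}$, the integral is about 9 and the slope bias of the mixture estimator is $0.001$.

These figures agree qualitatively with the theory. The vector $\beta_N([a,b])$ is a positive multiple of the coefficients of the least squares line of $1/(g\sqrt h)$ under $G_0$. The slope is thus biased downward when $g\sqrt h$ is decreasing. Taking $n\approx2000/165$ puts the lower end of (3) near $1.4$, so $d=1/4$ is a fine grid. This calculation is only illustrative, since $\log n$ is small.

## 4. Discussion

Our results are compatible with consistency, since all the errors above tend to zero. They show that the mixture estimator has no root-$N$ guarantee that holds uniformly over noise levels. For a sufficiently precise instrument, it can be worse than MACL by an unbounded factor.

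The grid also has a statistical role. Refining (3) until the unrestricted maximum is reached makes the estimator worse by a power of $N$.

We have not treated $\gamma\le1/2$, $\gamma\ge1$, the boundary cases $\kappa\equiv1$ and $\bar\kappa=2$, or a value of $d$ held fixed as $N\to\infty$. For fine grids with a consistent pilot slope, we prove only Theorem 2(ii). Theorem 3(i) does not assert efficiency, and its best exponent remains to be found.

## Appendix A: Preliminaries

Put

$$M=1/\sigma,\qquad \omega=\sqrt{\log n},\qquad L=\lceil\log N\rceil,\qquad B=\lceil N^\eta\rceil,\qquad t=B^{-1/4}.$$

Thus $N=nM$. The constant $\eta>0$ is so small that $B^{10}\le\min(n,M/n)$. It is reduced further, depending on $\bar\kappa$, in Lemmas 4 and 5.

The letter $C$ denotes constants, and $N$ is always sufficiently large. We write $u\lesssim v$ or $u=\tilde O(v)$ if $|u|\le L^Cv$, and use $\tilde O_P$ if this holds with probability tending to one. A quantity is *negligible* if it is $O(N^{-c})$ for every $c$.

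Define

$$\rho_\theta(\mu)=Ng(\mu)\tau_\theta(\mu)\asymp n,\qquad \Delta_\theta(\mu)=\delta(\mu)/\tau_\theta(\mu).$$

Then $\omega\Delta_\theta/\pi\to\kappa$ uniformly whenever $\theta\to\theta_0$. We include $S=[a,b]$ as the case $d=\Delta=\kappa=0$.

### A.1. Proof of (1)

With probability tending to one:

- $|U_i-\mu_i|+|V_i|\le C\sigma\sqrt L$ for all $i$;
- every interval of length $\sigma$ contains at most $Cn$ of the $U_i$.

The second statement follows from Bernstein's inequality, since the density of $U_i$ is bounded. We work on this event from now on.

The variables $W_i=V_i^2/\tau_{\theta_0}^2(\mu_i)$ are independent $\chi_1^2$ variables, independent of the means. Replacing $U_i$ by $\mu_i$ gives, uniformly on $\Theta$,

$$\nabla\ell_0(\theta_0)=\tfrac12\sum_i x(\mu_i)(W_i-1)+\tilde O(n),$$

$$\nabla^2\ell_0(\theta)=-\tfrac12\sum_i x(\mu_i)x(\mu_i)^TW_ie^{(\theta_0-\theta)^Tx(\mu_i)}+\tilde O(n).\tag{4}$$

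The remainders are $o(\sqrt N)$. Hence, with probability tending to one, $\ell_0$ is strongly concave with modulus of order $N$. The central limit theorem and a Taylor expansion give (1), and also $\ell_0(\tilde\theta)-\ell_0(\theta_0)=O_P(1)$.

### A.2. Polynomial approximation

We use the polynomial approximation of normal mixtures that underlies the entropy bounds of Ghosal and van der Vaart (2001). A *cell* $J$ is an interval of length between 1 and 3, and $\|\cdot\|_J$ is the supremum norm on it. An entire function $\psi$ is *tame* if

$$|\psi(z)|\le N^Ce^{C(\operatorname{Im}z)^2}.$$

Sums and products of two tame functions are tame. So is $\phi_s*\nu$ if $s\asymp1$ and $|\nu|$ has mass at most $N^C$ on every cell.

Apply Cauchy's estimate on the circle of radius $\sqrt L$ about the midpoint of $J$. It shows that a tame function differs negligibly from its Taylor polynomial of degree $L$ on the concentric disc of radius 2. Polynomials $p$ of that degree satisfy the Nikolskii and Markov inequalities

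$$\|p\|_J\le(L+1)\|p\|_{L^2(J)},\qquad \|p'\|_J\le2L^2\|p\|_J.$$

Consequently, up to negligible terms,

$$\|\psi\|_J\lesssim\|\psi\|_{L^2(J)},\qquad |\psi(z+w)|\le C\|\psi\|_J\quad(z\in J,\ w\in\mathbb C,\ |w|\le L^{-2}).\tag{5}$$

For a finite signed or complex measure $\nu$, completing the square gives

$$\{\phi*(e^{i\xi\cdot}\nu)\}(z)=e^{i\xi z-\xi^2/2}(\phi*\nu)(z+i\xi).\tag{6}$$

For $0\le z_1<z_2\le B$, we shall use the cutoff

$$\chi=1_{[z_1,z_2]}*\phi_{L^3}.\tag{7}$$

Its Fourier transform is bounded by $\min(B,2/|\xi|)e^{-L^6\xi^2/2}$. This bound has integral $\tilde O(1)$, and a negligible integral over $|\xi|>L^{-2}$. If $\nu$ has total variation at most $N^C$, Fourier inversion, (5) and (6) therefore give, up to a negligible term,

$$\|\phi*(\chi\nu)\|_J\lesssim\|\phi*\nu\|_J.\tag{8}$$

## Appendix B: A Gaussian problem

Unmarked norms and inner products are those of $L^2[0,B]$. Let $\mathcal P$ be the space of functions that are polynomials of degree at most $L$ on each of the $B$ unit cells of $[0,B]$. Let $Z$ be a standard Gaussian vector in $\mathcal P$.

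For $0<\Delta\le1$, let $\mathcal H_\Delta$ be the set of positive measures on $\Delta\mathbb Z$ with mass at most $N$. Let $\lambda_\Delta$ give mass $\Delta$ to each point of $\Delta\mathbb Z\cap[-B,2B]$. For $\Delta=0$, use measures on $\mathbb R$ and Lebesgue measure on $[-B,2B]$.

Put $\zeta=e^{-2\pi^2/\Delta^2}$, with $\zeta=0$ when $\Delta=0$. Poisson summation gives, on $[0,B+3]$ and up to a negligible term,

$$(\phi*\lambda_\Delta)(z)=1+2\zeta\cos(2\pi z/\Delta)+O(\zeta^4).\tag{9}$$

For $p\in\mathcal P$, define

$$F(p)=\sup\Big\{\langle p,y\rangle-\tfrac12\|y\|^2:\ y=\sqrt\rho\,\phi*(H-\lambda_\Delta),\ H\in\mathcal H_\Delta\Big\},$$

and set

$$\Psi(\rho,\Delta)=\frac{EF(Z)}B,\qquad \Psi_0(\Delta)=\frac{\min(\omega,\pi/\Delta)}{2\pi}.$$

We have $0\le F(p)\le\|p\|^2/2$, and only functions with $\|y\|\le2\|p\|$ matter in the supremum. Hence

$$|F(p)-F(p')|\le2\max(\|p\|,\|p'\|)\,\|p-p'\|,\qquad \operatorname{var}F(Z)\lesssim B,\tag{10}$$

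where the second bound follows from the Gaussian Poincaré inequality.

**Lemma 1.** *Uniformly for $\rho\asymp n$ and $0\le\Delta\le1$:*

*(a) $|\Psi(\rho,\Delta)-\Psi_0(\Delta)|\le1$;*

*(b) $\Psi(\rho,\Delta)=1/(2\Delta)+\tilde O(1/B)$ if $\pi/\Delta\le\omega-1$;*

*(c) $\Psi$ is Lipschitz in $\log\rho$, with a bounded constant.*

*Proof.* We prove two upper bounds and a lower bound, which together give (a) and (b).

*Upper bounds.* Suppose that every relevant $y$ lies within distance $\varepsilon$ of a fixed subspace $\mathcal V$, with orthogonal projection $P_{\mathcal V}$. Then

$$F(Z)\le\tfrac12\|P_{\mathcal V}Z\|^2+\varepsilon\|Z\|,\qquad E\|P_{\mathcal V}Z\|^2\le\dim\mathcal V.\tag{11}$$

If $\pi/\Delta\le\omega$, take the span of the functions $\phi(\cdot-l\Delta)$ with $-L\le l\Delta\le B+L$. Then $\varepsilon$ is negligible, and $\Psi\le1/(2\Delta)+\tilde O(1/B)$.

For general $\Delta$, we may assume $\|Z\|\le B$, since the complement contributes negligibly. By (5), a relevant $y$ is $\tilde O(B)$ on $[0,B]$. Thus $\phi*H\le3$ there, and $H$ has bounded mass on each unit cell of $[0,B]$.

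Let $\nu$ be the $B$-periodic extension of the restriction of $H-\lambda_\Delta$ to $[0,B)$. The difference $y-\sqrt\rho\,\phi*\nu$ is tame and is negligible on $[L,B-L]$. Up to a negligible term, it lies in a fixed space of dimension $2L(L+1)$.

We also have $|\phi_{1/\omega}*\nu|\le C\omega$. By Parseval's identity, the part of $\sqrt\rho\,\phi*\nu$ at frequencies $|\xi|>\omega+1$ has norm at most

$$C\sqrt\rho\,e^{-(1-\omega^{-2})(\omega+1)^2/2}\,\omega\sqrt B\le C\omega e^{-\omega}\sqrt B.$$

There are at most $B(\omega+1)/\pi+1$ remaining frequencies. As $E\|Z\|\le C\omega\sqrt B$, (11) gives $\Psi\le(\omega+1)/(2\pi)+o(1)$.

*Lower bound.* Choose a multiple $B'\in[B,B+1]$ of $\Delta$, with $B'=B$ if $\Delta=0$. Put $\xi_0=\min(\omega-1,\pi/\Delta)$. For $\xi\in2\pi\mathbb Z/B'$ with $|\xi|<\xi_0$, let

$$f_\xi(z)=\sum_{m\in\mathbb Z}e^{-(\xi+2\pi m/\Delta)^2/2}\,e^{i(\xi+2\pi m/\Delta)z},$$

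retaining only $m=0$ if $\Delta=0$. By Poisson summation, this equals $\phi*(e^{i\xi\cdot}\lambda_\Delta)$ on $[0,B]$ up to a negligible term.

The $f_\xi$ are orthogonal on $[0,B']$. Their squared norms are at least $B'e^{-\xi^2}$, and $|f_\xi|\le Ce^{-\xi^2/2}$ on the real line. Their normalized versions $u_\xi$ are therefore tame and satisfy $|u_\xi|^2\le C/B$ on the real line.

Realize $Z$ as the projection onto $\mathcal P$ of white noise on $[0,B']$. Let $y=\sum a_\xi f_\xi$ be the projection of the same noise onto the span of the $f_\xi$. The real trigonometric polynomial

$$w(z)=\rho^{-1/2}\sum_\xi a_\xi e^{i\xi z}$$

is centered Gaussian, with pointwise variance at most $C\omega e^{\xi_0^2}/\rho\le C\omega e^{-2\omega}\le L^{-3}$. By Bernstein's derivative inequality, $\sup|w|$ is at most twice the maximum of $|w|$ on a net of mesh $1/\omega$. Thus $|w|\le1$ outside an event of negligible probability.

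When $|w|\le1$, the measure $(1+w)\lambda_\Delta$ belongs to $\mathcal H_\Delta$ and produces $y$ up to a negligible term. On the exceptional event we use $F\ge0$ and the Cauchy–Schwarz inequality. It follows that, up to negligible terms,

$$EF(Z)\ge\sum_\xi\big(\|P_{\mathcal P}u_\xi\|^2-\tfrac12\|u_\xi\|^2\big)=\tfrac12\sum_\xi\|u_\xi\|^2\ge\frac{B\xi_0}{2\pi}-\tilde O(1).$$

*Part (c).* The set $\{\phi*(H-\lambda_\Delta):H\in\mathcal H_\Delta\}$ is convex and contains zero. The objective is concave, so $F$ and $\Psi$ are nondecreasing and concave in $\sqrt\rho$. By (a), $\Psi(\rho,\Delta)-\Psi(\rho/4,\Delta)\le2$. The right derivative with respect to $\sqrt\rho$ is therefore between 0 and $4/\sqrt\rho$. ∎

## Appendix C: The profile likelihood

Extend $g$ continuously by constants outside $[a,b]$. For a finite positive measure $G$ on $S$, define

$$k_i(\theta,\mu)=\frac{\phi_{\tau_\theta(\mu)}(U_i-\mu)\,\phi_{\tau_\theta(\mu)}(V_i)}{g(U_i)\,\phi_{\tau_\theta(U_i)}(V_i)},\qquad q_i=\int k_i\,dG,$$

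$$Q(\theta,G)=\sum_i\log q_i-N\{G(S)-1\},\qquad R(\theta)=\sup_GQ(\theta,G).$$

Normalizing $G$ can only increase $Q$. For probability measures, $\ell=\ell_0+Q+\sum_i\log g(U_i)$. Thus $\hat\theta$ maximizes $\ell_0+R$. Note that $k_i$ is negligible when $|\mu-U_i|>\sigma L$.

Call $G$ *admissible at $\theta$* if $q_i\ge N^{-C}$ for all $i$, and every interval of length $\sigma$ has $G$-mass $\tilde O(\sigma)$.

Every maximizer of $Q(\theta,\cdot)$ is admissible, uniformly in $\theta$. Indeed, differentiation in the direction of a point mass gives $\sum_i k_i/q_i\le N$ on $S$, with equality $G$-almost everywhere [Lindsay (1983)]. Each $U_i$ is within $C\sigma\sqrt L$ of $S$, so $q_i\ge N^{-1}\max_Sk_i\ge N^{-C}$. Moreover,

$$G(I)=\frac1N\sum_i\frac{\int_Ik_i\,dG}{q_i}.$$

Each summand is at most 1, and is negligible unless $U_i$ is within $\sigma L$ of $I$. This gives the bound on the mass.

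### C.1. Localization

Fix a nonrandom $\vartheta\in\Theta$, which may depend on $N$. Let $c_1$ be the first point of $S$ at or above $a+\sigma L^2$, and let $c_{j+1}$ be the first at or above $c_j+(B+1)\tau_\vartheta(c_j)$. Retain the *segments* $[c_j,c_{j+1})$ that end below $b-\sigma L^2$. There are $O(M/B)$ of them, and they cover all but a length $O(\sigma B)$ of $[a,b]$.

On segment $j$, use the coordinate $z=(u-c_j)/\tau_\vartheta(c_j)$, and write $X_i$ for the coordinate of $U_i$. The segment consists of the *block* $[0,B)$, divided into unit cells, and one further cell. Choose any nonrandom point $c_j'$ of the segment, and set

$$\rho=\rho_j=\rho_\vartheta(c_j'),\qquad \Delta=\Delta_j=\Delta_\vartheta(c_j').$$

An admissible $G$ determines a measure $H\in\mathcal H_\Delta$ for this segment. Restrict $G$ to points within $\sigma L^2$ of the segment, pass to the coordinate $z$, and multiply by $N/\rho$. If $d>0$, also move the $l$th grid point counted from $c_j$ to $l\Delta$. The spacings have relative variation $O(\sigma B)$ here, so each point moves by $O(\sigma B^2)$.

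For any $\theta\in\Theta$, put

$$r=\phi_s*H,\quad s=\frac{\tau_\theta(c_j)}{\tau_\vartheta(c_j)},\qquad R_J(r)=\sum_{X_i\in J}\log r(X_i)-\rho\int_J(r-1).$$

**Lemma 2.** *Uniformly over $\theta\in\Theta$ and measures $G$ admissible at $\theta$,*

$$Q(\theta,G)=\sum_JR_J(r)+\tilde O(nB^2),\tag{12}$$

*where the sum is over the cells of all segments. Also, $r\lesssim1$ and $|\log r(X_i)|\lesssim1$.*

*Proof.* Suppose $U_i$ is in the segment and $|\mu-U_i|\le\sigma L$. The two factors involving $V_i$ in $k_i$ have ratio $1+\tilde O(\sigma)$. Freezing $g$ and $\tau_\theta$ and moving the grid points changes the other factors by $1+\tilde O(\sigma B^2)$. Thus

$$q_i=r(X_i)\{1+\tilde O(\sigma B^2)\},$$

where admissibility absorbs the negligible tails. Admissibility also gives $r\lesssim1$, and hence $|\log r(X_i)|\lesssim1$. Summing logarithms gives an error $\tilde O(N\sigma B^2)=\tilde O(nB^2)$. The $O(nB)$ observations outside the segments contribute $\tilde O(nB)$.

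In the same way, on each segment and up to a negligible term,

$$\int\phi_{\tau_\theta(\mu)}(u-\mu)\,dG(\mu)=g(c_j')\,r(z)\{1+\tilde O(\sigma B^2)\}.$$

The left side has total integral $G(S)$, of which $\tilde O(\sigma B)$ lies outside the segments. Therefore $NG(S)=\sum_J\rho\int_Jr+\tilde O(nB^2)$. Finally, $N=\sum_J\rho|J|+O(nB)$. ∎

We also need to reverse this construction when $\theta=\vartheta$. Suppose that each $H_j\in\mathcal H_{\Delta_j}$ agrees with $\lambda_{\Delta_j}$ outside $[\sqrt B/2,B-\sqrt B/2]$, and that $1/2\le\phi*H_j\le2$ on its segment. Transport $H_j$ back to that segment, multiplying it by $\rho_j/N$. Outside the segments, give each grid point mass $g(\mu)\delta(\mu)$, or use the density $g$ if $d=0$.

On both sides of every $c_j$, the resulting measure has grid masses $g\delta\{1+O(\sigma B)\}$, or density $g\{1+O(\sigma B)\}$. It is therefore admissible, and the proof of Lemma 2 gives (12) with $r=\phi*H_j$. We call this *pasting* the $H_j$.

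### C.2. The likelihood on a cell

Define a polynomial $Z_J$ of degree at most $L$ by requiring

$$\int_JZ_Jp=\rho^{-1/2}\Big\{\sum_{X_i\in J}p(X_i)-\rho\int_Jp\Big\}$$

for every polynomial $p$ of degree at most $L$. The points $X_i$ have mean intensity $\rho\{1+\tilde O(\sigma B)\}$ on the segment.

In an orthonormal basis, each coordinate of $Z_J$ has mean $o(1)$, bounded variance, and independent summands of size $\tilde O(n^{-1/2})$. By Bernstein's inequality, $\|Z_J\|_{L^2(J)}\le L^2$ for all cells, outside an event of negligible probability. We assume this bound below.

**Lemma 3.** *Let $r$ be tame and positive on $J$. Put $\varepsilon_J=\|r-1\|_J$ and $y=\sqrt\rho\,(r-1)$. If $\varepsilon_J\le1/2$, then, up to a negligible term,*

$$R_J(r)=\int_J(Z_Jy-y^2/2)+\tilde O(n\varepsilon_J^3+\sqrt n\,\varepsilon_J^2).\tag{13}$$

*There is also a constant $K$ such that, for all values of $\varepsilon_J$,*

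$$R_J(r)\le L^K-nL^{-K}\min(\varepsilon_J,1)^2.\tag{14}$$

*Proof.* Expand the logarithm to second order, and apply the definition of $Z_J$ to the polynomial approximations of $r-1$ and $(r-1)^2$. This gives (13).

By (5), $\int_Jy^2\ge nL^{-C}\varepsilon_J^2$ up to a negligible term. Choose $\varepsilon_0=L^{-K_0}$ with $K_0$ large. For $\varepsilon_J\le\varepsilon_0$, the remainder in (13) is then at most $1+\int_Jy^2/8$. The inequality $Z_Jy\le Z_J^2+y^2/4$ proves (14) in this case.

If $\varepsilon_J>\varepsilon_0$, consider the concave function $u\mapsto R_J\{1+u(r-1)\}$. It vanishes at zero and is at most $-nL^{-C}$ at $u=\varepsilon_0/\varepsilon_J$. Its value at 1 is no larger. Increasing $K$ completes the proof. ∎

Let $Z^{(j)}\in\mathcal P$ collect the $Z_J$ of block $j$, and let $F_j$ be $F$ with parameters $(\rho_j,\Delta_j)$.

We use Yurinskii's coupling [Pollard (2002), Chapter 10, Theorem 10]. Let $T_1,\ldots,T_N$ be independent centered vectors in $\mathbb R^m$, and put $\alpha=m\sum E|T_i|^3$. Then $\sum T_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds 3 with probability at most $C\alpha(1+|\log\alpha|/m)$.

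For $Z^{(j)}$ we have $m\lesssim B$ and $\sum E|T_i|^3\lesssim Bn^{-1/2}$. Its mean has norm $\tilde O(\sqrt n\,\sigma B^{3/2})=o(1)$. Its covariance differs from the identity by $\tilde O(\sigma B)$ in operator norm. We can therefore arrange that $\|Z^{(j)}-Z\|\le4$, except with probability $\tilde O(B^2n^{-1/2})$.

By (10), the expectation of $|F_j(Z^{(j)})-B\Psi(\rho_j,\Delta_j)|$, restricted to our event, is $\tilde O(\sqrt B)$. Markov's inequality now gives

$$\sum_jF_j(Z^{(j)})=B\sum_j\Psi(\rho_j,\Delta_j)+\tilde O_P(MB^{-1/2}).\tag{15}$$

No independence between blocks is needed.

### C.3. The value of the maximum

**Lemma 4.** *If $\bar\kappa<2$, then for every nonrandom sequence $\theta\to\theta_0$,*

$$R(\theta)=\Lambda(\theta)+\tilde O_P(MB^{-1/2}),\qquad
\Lambda(\theta)=\int_a^b\frac{\Psi\{\rho_\theta(\mu),\Delta_\theta(\mu)\}}{\tau_\theta(\mu)}\,d\mu.$$

*Proof.* Use the segments with $\vartheta=\theta$. Since $\bar\kappa<2$, we may choose $\eta$ so that $B^3\sqrt n\,\zeta\le1$ on all of them. The remainder in (12) is $\tilde O(MB^{-1/2})$.

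For the upper bound, apply (12) to a maximizing $G$. By (14), the extra cell of each segment contributes at most $L^K$. If some cell of a block has $\varepsilon_J>Bn^{-1/2}$, then (14) makes the contribution of the whole block negative. Otherwise, (9) and (13) bound that contribution by $F_j(Z^{(j)})+1$. Hence

$$R(\theta)\le\sum_jF_j(Z^{(j)})+\tilde O(MB^{-1/2}).$$

For the lower bound, choose $H$ in the definition of $F_j(Z^{(j)})$ so that the objective is nonnegative and within 1 of its supremum. The corresponding $y$ satisfies $\|y\|^2\lesssim B$. By averaging, each of $[\sqrt B,2\sqrt B]$ and $[B-2\sqrt B,B-\sqrt B]$ contains a window of $6L^4$ consecutive cells on which $\int y^2\lesssim\sqrt B$.

Let $z_1,z_2$ be the midpoints of these windows. With $\chi$ as in (7), put

$$H_j=(1-\chi)\lambda_\Delta+\chi H,\qquad y_j=\sqrt\rho\,\phi*(H_j-\lambda_\Delta).$$

We set $\chi=0$ outside $[\sqrt B/2,B-\sqrt B/2]$, which has a negligible effect.

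Up to negligible terms, $y_j=y$ between the windows and $y_j=0$ beyond them. Within the windows, (5) and (8) give $\int y_j^2\lesssim\sqrt B$. Only $O(\sqrt B)$ cells are altered, and each originally contributed at most $\int_JZ_J^2/2\lesssim1$. Therefore

$$\langle Z^{(j)},y_j\rangle-\tfrac12\|y_j\|^2\ge F_j(Z^{(j)})-\tilde O(\sqrt B).$$

Also, $\phi*H_j=1+\tilde O(\sqrt{B/n})$ on the segment. Pasting the $H_j$ and using (9), (12) and (13) gives the matching lower bound for $R(\theta)$.

By (15), it remains to compare $B\sum_j\Psi(\rho_j,\Delta_j)$ with $\Lambda(\theta)$. The integral of $1/\tau_\theta$ is $B+O(1)$ over each segment and $O(B)$ over the uncovered part of $[a,b]$. The points $c_j'$ were arbitrary. Apply the result twice, choosing them to nearly minimize and to nearly maximize $\Psi$ on each segment. The two sums bracket $\Lambda(\theta)$ up to $\tilde O(M/B)$. ∎

**Lemma 5.** *Suppose $\bar\kappa>2$. Put $\zeta_\theta=\exp(-2\pi^2/\Delta_\theta^2)$, $\bar\zeta=\max_{[a,b]}\zeta_{\theta_0}$ and $M_1=N\bar\zeta^2$. For nonrandom $\theta$ with $|\theta-\theta_0|\le t$,*

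$$R(\theta)=\Lambda_1(\theta)+\tilde O_P(M_1/B),\qquad \Lambda_1(\theta)=-N\int\zeta_\theta^2\,dG_0.$$

*Proof.* We have $\bar\zeta=n^{-2/\bar\kappa^2+o(1)}$, so we may require $B^4\le\min(\sqrt n\,\bar\zeta,1/\bar\zeta)$. The derivatives of $\log\zeta_\theta(\mu)$ in $\theta$ and $\mu$ are $O(L)$. In particular, $\zeta_\theta\le2\bar\zeta$. Again take $\vartheta=\theta$.

For the lower bound, paste the measures $\lambda_{\Delta_j}$. By (9) and (13), each segment contributes $-\rho\zeta^2B+\tilde O(n\bar\zeta^2)$.

For the upper bound, consider a maximizing $G$ and one of its blocks. If some cell has $\varepsilon_J>B\bar\zeta$, then (14) bounds the contribution of the block by $-\rho\zeta^2B$. Otherwise, (13) bounds it by

$$-\tfrac12\rho\|r-1\|^2+\tilde O(n\bar\zeta^2).$$

To bound this norm from below, take $z_1=L^5$ and $z_2=B-L^5$ in (7). The function $\chi$ is entire. Put $\xi=2\pi/\Delta=O(\sqrt L)$ and

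$$w(z)=\operatorname{Re}\{e^{i\xi z}\chi(z-i\xi)\}-\zeta\chi(z).$$

By (6), $\phi*w=\zeta(\cos\xi z-1)(\phi*\chi)$. This vanishes on $\Delta\mathbb Z$, so $\int rw=0$. Integrating the same identity gives $\int w=-\zeta(z_2-z_1)$ up to a negligible term.

The function $w$ is bounded and has negligible tails outside $[0,B]$. On all but a length $\tilde O(1)$ of $[0,B]$, it differs negligibly from $\cos\xi z-\zeta$. Thus $\|w\|^2=B/2+\tilde O(1)$, and the Cauchy–Schwarz inequality yields

$$\|r-1\|^2\ge2\zeta^2\{B-\tilde O(1)\}.$$

Including its extra cell, each segment therefore contributes at most $-\rho\zeta^2B+\tilde O(n\bar\zeta^2)$. Summing over the $O(M/B)$ segments and using (12) proves the lemma. ∎

## Appendix D: Proofs of the theorems

The next lemma passes from values of $R$ to the estimator. It adapts the familiar argument by which convergence of convex functions implies convergence of their derivatives. Let $e_1,e_2$ be the coordinate vectors.

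**Lemma 6.** *Let $M\le M_*\le N/B$, and let $\Lambda_*$ be nonrandom with $|\Lambda_*(\theta_0)|\lesssim M_*$. Suppose that $R=\Lambda_*+\tilde O_P(M_*t^2)$ at the five points $\theta_0$ and $\theta_0\pm te_l$, $l=1,2$. Then $v=\nabla_\theta Q(\hat\theta,\hat G)$ satisfies*

$$\pm v_l\le\frac{\Lambda_*(\theta_0\pm te_l)-\Lambda_*(\theta_0)}t+\tilde O_P(M_*t),\tag{16}$$

$$\hat\theta-\theta_0=\frac2N\Sigma^{-1}v+\tilde O_P(M_*t/N)+O_P(N^{-1/2}).\tag{17}$$

*Proof.* Use the segments with $\vartheta=\theta_0$, and let $\varepsilon_J$ refer to $(\hat\theta,\hat G)$. Optimality gives

$$Q(\hat\theta,\hat G)\ge R(\theta_0)+\ell_0(\theta_0)-\ell_0(\hat\theta)\ge R(\theta_0)-O_P(1).\tag{18}$$

Combine the first inequality with (12), (14) and the strong concavity of $\ell_0$. With probability tending to one,

$$|\hat\theta-\theta_0|\lesssim\sqrt{M_*/N}\le t^2,\qquad n\sum_J\min(\varepsilon_J,1)^2\lesssim M_*.\tag{19}$$

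Now keep $\hat G$ fixed and let $|\theta-\hat\theta|\le L^{-8}$. For $|\mu-U_i|\le\sigma L$, the gradient of $\log k_i$ is $O(L^2)$. Hence $\hat G$ remains admissible at $\theta$.

On each segment, the corresponding functions $r$ satisfy

$$r_\theta(z)=\int r_{\hat\theta}(z+wu)\,\phi(u)\,du,\qquad w^2=s_\theta^2-s_{\hat\theta}^2,$$

where $w=O(L^{-4})$ is real or imaginary. The part with $|u|>L$ is negligible. By (5), $\|r_\theta-1\|_J\le C\varepsilon_J$ up to a negligible term.

If $\varepsilon_J$ is below a small constant, (13) therefore gives $|R_J(r_\theta)|\lesssim1+n\varepsilon_J^2$. For the other cells, the last assertion of Lemma 2 gives $|R_J(r_\theta)|\lesssim n$. By (12) and (19),

$$|Q(\theta,\hat G)|\lesssim M_*\qquad\text{for }|\theta-\hat\theta|\le L^{-8}.\tag{20}$$

For a unit vector $e$ and complex $u$ with $|u|\le L^{-3}$, the same bound on the gradient of $\log k_i$ gives

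$$q_i(\hat\theta+ue,\hat G)/q_i(\hat\theta,\hat G)=1+O(1/L).$$

Thus $Q(\hat\theta+ue,\hat G)$ is analytic and $\tilde O(N)$ on this disc. On $|u|\le2L^{-8}$, it differs negligibly from its Taylor polynomial of degree $L$. Markov's polynomial inequality and (20) bound its first two derivatives on $[-L^{-8},L^{-8}]$ by $\tilde O(M_*)$. Hence $|v|\lesssim M_*$ and, for $|\theta-\hat\theta|\le L^{-8}$,

$$R(\theta)\ge Q(\theta,\hat G)\ge Q(\hat\theta,\hat G)+v^T(\theta-\hat\theta)-\tilde O(M_*|\theta-\hat\theta|^2).$$

Taking $\theta=\theta_0\pm te_l$ and using (18) and (19) proves (16).

Both estimators are interior with probability tending to one, so $\nabla\ell_0(\hat\theta)=-v$ and $\nabla\ell_0(\tilde\theta)=0$. By (4) and (19), the Hessian of $\ell_0$ between them is $-\tfrac N2\{\Sigma+\tilde O_P(t^2)\}$. Together with (1), this proves (17). ∎

When $\bar\kappa<2$, Lemma 4 allows us to take $M_*=M$ and $\Lambda_*=\Lambda$. Write $\Lambda=\Lambda_0+\Gamma$, where

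$$\Lambda_0(\theta)=\frac1{2\pi}\int_a^b\min\Big\{\frac{\omega}{\tau_\theta},\frac{\pi}{\delta}\Big\}\,d\mu,\qquad
\Gamma(\theta)=\int_a^b\frac{\Psi(\rho_\theta,\Delta_\theta)-\Psi_0(\Delta_\theta)}{\tau_\theta}\,d\mu.$$

By Lemma 1, the numerator in $\Gamma$ is bounded, and it is Lipschitz in $\log\rho$ for fixed $\Delta$.

**Proof of Theorem 1.** Here $\Delta=0$, so $\Gamma$ has Lipschitz constant $O(M)$. Since $\nabla_\theta\log\tau_\theta=x/2$, the two signs in (16) give

$$v=-\frac{\omega}{4\pi}\int_a^b\frac{x(\mu)}{\tau_{\theta_0}(\mu)}\,d\mu+O_P(M).$$

Substitute this in (17), and use $M/N=1/n$ and $N^{-1/2}=o(1/n)$. ∎

**Proof of Theorem 2.** (i) The function $\log\Delta_\theta(\mu)$ is affine in $\mu$. Its slope $(\theta_2^*-\theta_2)/2$ is bounded away from zero near $\theta_0$. For $|\theta-\theta_0|=t$, there is therefore an affine map $T$ such that

$$\Delta_\theta(T\mu)=\Delta_{\theta_0}(\mu),\qquad T\mu=\mu+O(t),\qquad T'=1+O(t).$$

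Make this substitution in $\Gamma(\theta)$ and compare with $\Gamma(\theta_0)$. The argument $\Delta$ is unchanged. The values of $\rho$ and $\tau$ and the Jacobian change by factors $1+O(t)$, and the endpoints move by $O(t)$. Hence $\Gamma(\theta)-\Gamma(\theta_0)=O(Mt)$.

The function $\kappa$ is either zero or strictly monotone, so $\kappa\ne1$ almost everywhere. Apply dominated convergence to the difference quotients of $\Lambda_0$, divided by $M\omega$. Then (16) gives

$$v=-\frac{\omega}{4\pi}\int_{\{\kappa<1\}}\frac{x(\mu)}{\tau_{\theta_0}(\mu)}\,d\mu+o_P(M\omega),$$

and (17) proves the claim.

(ii) Write $\Gamma(\theta;d)$ to display the spacing. Increasing $\theta_1$ by $t$ has the same effect on $\Delta$ as multiplying $d$ by $e^{-t/2}$. By Lemma 1,

$$\Gamma(\theta_0+te_1;d)=\Gamma(\theta_0;de^{-t/2})+O(Mt),\qquad \Gamma(\theta_0;d)=O(M).$$

Consider $d^{(l)}=d_Ne^{-lt/2}$ for $0\le l\le\lceil1/(t\sqrt\omega)\rceil$. All these values are $d_N\{1+o(1)\}$. By telescoping, some consecutive pair satisfies

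$$\Gamma(\theta_0;d^{(l+1)})-\Gamma(\theta_0;d^{(l)})\le CMt\sqrt\omega.$$

Take $d_N'=d^{(l)}$, which is nonrandom. Since $\bar\kappa<1$, (16) gives

$$v_1\le-\frac{\omega}{4\pi}\int_a^b\frac{d\mu}{\tau_{\theta_0}(\mu)}+O_P(M\sqrt\omega).$$

By (17), $D(\hat\theta)=2v_1/N+o_P(1/n)$, and the claim follows. ∎

**Proof of Theorem 3.** (i) Lemma 1(b) gives, for $|\theta-\theta_0|\le t$,

$$\Lambda(\theta)=\frac12\int_a^b\frac{d\mu}{\delta(\mu)}+\tilde O(M/B).$$

The main term does not depend on $\theta$, so (16) gives $v=\tilde O_P(Mt)$. By (17), the error is $\tilde O_P(t/n)+O_P(N^{-1/2})$. Both terms are smaller than $1/n$ by a power of $n$.

(ii) Apply Lemma 6 with $M_*=M_1$ and $\Lambda_*=\Lambda_1$. The Hessian of $\Lambda_1$ is $\tilde O(M_1)$ for $|\theta-\theta_0|\le t$. Thus (16) and (17) give

$$D(\hat\theta)=8\pi^2\int\frac{\zeta_{\theta_0}^2}{\Delta_{\theta_0}^2}\,dG_0+\tilde O_P(t\bar\zeta^2)+O_P(N^{-1/2}).$$

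We have $\Delta_{\theta_0}^{-2}\asymp L$, and $\zeta_{\theta_0}\ge\bar\zeta/2$ on an interval of length at least $1/(CL)$. The first term therefore lies between $\bar\zeta^2/C$ and $CL\bar\zeta^2$, and it dominates both remainders. Finally, $\bar\zeta^2=n^{-4/\bar\kappa^2+o(1)}$. ∎
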